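# THE DEGREE OF NONLINEARITY NEEDED TO ESTIMATE DISCONTINUOUS REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A jump at an unknown location holds the worst-case mean average square error (MASE) of every linear smoother to the order $n^{-1/2}$. We determine how much of this effect can be removed by estimators that are polynomials of degree $D$ in the observations. The design is equally spaced, the errors are normal, and the regression function has $s$ bounded derivatives apart from a bounded number of separated jumps. If the jumps have a known common size and $D$ is fixed, the minimax MASE is of exact order $n^{-2s/(2s+1)}+n^{-1+2^{-D}}$. For a single jump we also find the asymptotic constant whenever the second term dominates. The exact order is obtained for every fixed degree and every bounded set of possible jump sizes. For two standard sets it is obtained uniformly in the degree. When $s=2$, the least degree that restores the rate $n^{-4/5}$ is three if the jump size is known. It is of order $\log n$ if the absolute sizes range over an interval $[a,b]$ with $0<a<b$, and of order $n^{3/10}$ if they range over $(0,b]$.

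*Key words and phrases:* Discontinuous regression function, kernel estimator, mean average square error, minimax risk, polynomial estimator, Volterra filter.

## 1. Introduction

Kernel estimators, local polynomial fits and smoothing splines with fixed smoothing parameters are linear functions of the responses. For a smooth regression function, linearity costs nothing in the rate of convergence. With two bounded derivatives, for example, a kernel estimator attains the optimal order $n^{-4/5}$ of the mean average square error (MASE).

Jumps change this. Wu and Chu (1993a) show that they raise the minimum MASE of the kernel estimator to the order $n^{-1/2}$. Van Eeden (1985) and Cline and Hart (1991) give the analogous results for densities. The remedy proposed by Wu and Chu is to locate the jumps by maximizing a difference of two kernel smoothers, and then to smooth each piece separately. Apart from the choice of bandwidths, this maximization is the only nonlinear step. It is natural to ask how much nonlinearity is really needed. Would it be enough to multiply a few kernel smoothers together?

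Their paper contains a hint. By their formula (2.12), a pilot bandwidth $\omega$ locates a jump with an error of order $(\omega/n)^{1/2}$, and their Remark 3.3 recommends $\omega$ of order $n^{-1/2}$. Iterating the map $\omega\mapsto(\omega/n)^{1/2}$ from $\omega=1$ gives
$$n^{-1/2},\quad n^{-3/4},\quad n^{-7/8},\quad\dots.$$
We prove that, under normal errors, these are exactly the costs of a jump of known size to the best linear, quadratic, cubic and higher degree estimators. We also show how the answer changes when the size is only known to lie in a given bounded set.

The closest earlier results concern degree one, or particular nonlinear methods. Donoho and Johnstone (1998) show that on a ball of functions of bounded variation the linear minimax rate is $n^{-1/2}$, against $n^{-2/3}$ for unrestricted estimators. For unrestricted estimation in the presence of edges, see Korostelev and Tsybakov (1993). Arias-Castro and Donoho (2009) prove that the running median also has rate $n^{-1/2}$, while a two-scale median attains $n^{-2/3}$ for separated jumps. Polynomial estimators are known in signal processing as Volterra filters and are used there to treat edges; see Mathews and Sicuranza (2000). Schramm and Wein (2022) use their risk to measure computational difficulty in planted models. We know of no earlier determination of their minimax risk in the jump problem for any degree above one.

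Section 2 gives the model and the estimators. Section 3 states the results, and Section 4 works them out for two derivatives. Complete proofs are in Section 5.

## 2. Regression Settings

We observe
$$Y_i=m(i/n)+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where
$$m=r+\psi,\qquad \psi=\sum_k d_kI_{[t_k,1]}. \tag{2.2}$$
Fix integers $s,q\ge1$, constants $B>0$ and $\delta\in(0,1/2)$, and a nonempty bounded set $S$ of nonzero real numbers. The class $\mathcal F(S)$ consists of the functions (2.2) with the following properties:

- $r\in C^s[0,1]$, and $|r^{(j)}|\le B$ for $1\le j\le s$.
- There are at most $q$ jumps, possibly none, and every $d_k$ belongs to $S$.
- The $t_k$ lie in $[\delta,1-\delta]$ and are at least $\delta$ apart.

We identify a function with its vector of values at the design points, and write $|\cdot|$ for the Euclidean norm.

An *estimator of degree $D$* is a map $f:\mathbb R^n\to\mathbb R^n$ whose coordinates are polynomials of total degree at most $D$ in $Y_1,\dots,Y_n$. It need not be local or translation invariant. The degree refers to the responses, so a local polynomial fit with a fixed bandwidth has degree one. The quantity to be studied is
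$$R_n(D,S)=\inf_{\deg f\le D}\ \sup_{m\in\mathcal F(S)}n^{-1}E|f(Y)-m|^2. \tag{2.3}$$

Our estimators are built from two linear filters. Bandwidths are measured in numbers of design points. Let $U_LY(i)=L^{-1}\sum_{u=1}^LY_{i+u}$, and put
$$A_L=I-(I-U_L)^s,\qquad W_L=A_L-A_{2L}. \tag{2.4}$$
The kernel smoother $A_L$ reproduces polynomials of degree less than $s$. Its weights are $O(1/L)$ and are supported on lags $|u|\le sL$. At the last $sL$ design points we replace it by its mirror image.

The second filter measures jumps. It is a variant of the kernel differences of Müller (1992) and Wu and Chu (1993b), with a gap in the middle of its window. With the block means $Z_k(i)=M^{-1}\sum_{v=0}^{M-1}Y_{i+(4k+2)M+v}$, put
$$J_MY(i)=\binom{2s}{s}^{-1}\sum_{k=-s}^{s}(-1)^k\binom{2s}{s+k}\{Z_k(i)-Z_{k-1}(i)\}. \tag{2.5}$$
This is a difference of order $2s+1$, so it annihilates polynomials of degree less than $s$. Its weights are $O(1/M)$ and are supported on $M<|u|\le\kappa M$, where $\kappa=4s+3$.

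Let $\chi_\tau(i)=1\{i>\tau\}$ be a unit step. When $Y=\chi_\tau$, the increments $Z_k-Z_{k-1}$ are nonnegative and have sum at most one. Hence
$$|J_M\chi_\tau(i)|\le1,\qquad J_M\chi_\tau(i)=\begin{cases}1,&|i-\tau|\le M,\\0,&|i-\tau|>\kappa M.\end{cases} \tag{2.6}$$

For powers of two $L_-\le L_+$, consider estimators of the form
$$f(Y)=A_{L_+}Y+\sum_{L_-\le L<L_+}T_L, \tag{2.7}$$
where $L$ runs over powers of two. For $\delta n/2\le i\le(1-\delta/2)n$, the term $T_L(i)$ is $W_LY(i)$ multiplied by a polynomial in statistics $J_MY(i)$. Elsewhere it is zero. The polynomial will be close to one near a jump and small far from the jumps. The gaps in the windows make the factors independent.

Multiplying a high-pass filter by an edge detector is a device familiar from image enhancement (Ramponi (1998)), and the sum over scales follows wavelet shrinkage. What matters here is the choice of bandwidths. For a fixed degree, each factor at the finest scale will have roughly the square of the bandwidth of the preceding factor.

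## 3. Results

We use the following assumptions.

(A.1) The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

(A.2) The quantities $s,q,B,\delta,\sigma$ and $S$ are fixed, and $n\to\infty$.

For a fixed degree, the set $S$ enters the rate through one integer. Let $\ell(D,S)$ be the largest $\ell\in\{1,\dots,D\}$ for which there are real numbers $c_\ell,\dots,c_D$ with
$$\sum_{j=\ell}^Dc_jd^j=d\qquad\text{for all }d\in S. \tag{3.1}$$
In particular, $\ell(D,\{d\})=D$.

**Theorem 1.** *Under (A.1) and (A.2), for each fixed $D\ge1$,*
$$R_n(D,S)\asymp n^{-2s/(2s+1)}+n^{-1+2^{-\ell(D,S)}}. \tag{3.2}$$

For one jump of known size, the constant can be found whenever the second term dominates.

**Theorem 2.** *Assume (A.1) and (A.2). Let $q=1$, $S=\{d\}$, $D\ge1$ and $2^D\le2s$. Then*
$$R_n(D,S)=(1+o(1))\,\frac{\sigma^2}{n}\left\{\frac{(1-2\delta)\,n\,d^2}{4\sigma^2}\right\}^{2^{-D}}. \tag{3.3}$$

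Thus each additional degree replaces the risk, measured in units of $\sigma^2/n$, by its square root.

If $S$ is infinite, then (3.1) is a polynomial identity and $\ell(D,S)=1$. No fixed degree then improves the linear rate. The next theorem lets the degree grow.

**Theorem 3.** *Under (A.1) and (A.2), the following relations hold uniformly in $D\ge1$.*

(a) *If $S=\{d:0<|d|\le b\}$, then*
$$R_n(D,S)\asymp n^{-2s/(2s+1)}+D^{-1}n^{-1/2}. \tag{3.4}$$

(b) *If $S=\{d:a\le|d|\le b\}$, where $0<a<b$, then*
$$R_n(D,S)\asymp n^{-2s/(2s+1)}+\left(\frac{b-a}{b+a}\right)^{D/2}n^{-1/2}. \tag{3.5}$$

**Remark 3.1.** The lower bound in Theorem 2 uses only $r=0$, and the zero function is admissible for every $s$. Therefore (3.3) holds for every fixed $D$ if the class is restricted to $r=0$.

**Remark 3.2.** A ball of functions of bounded variation contains a class of the type in Theorem 3(a), with $s=1$. Every estimator of degree $D$ therefore has maximum MASE at least $cD^{-1}n^{-1/2}$ on the ball. This extends the known bound for linear estimators. It shows that the rate $n^{-2/3}$ requires a degree of order at least $n^{1/6}$.

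**Remark 3.3.** The upper bounds in Theorems 1 and 2 need only independent errors with mean zero and variance $\sigma^2$. Our estimators use $s$, $\delta$ and $S$, and in Theorem 2 also $\sigma$. We do not consider adaptation to these quantities.

## 4. Examples

Take $s=2$, the smoothness considered by Wu and Chu (1993a). For a single jump of known size $d$, Theorem 2 gives
$$R_n(1,\{d\})\sim\tfrac12(1-2\delta)^{1/2}\sigma|d|\,n^{-1/2},$$
$$R_n(2,\{d\})\sim2^{-1/2}(1-2\delta)^{1/4}\sigma^{3/2}|d|^{1/2}n^{-3/4}.$$
Apart from the factor involving $\delta$, the first expression is the minimum of their expansion (3.1) evaluated at the double exponential kernel. The second shows that quadratic estimators improve on all linear ones but cannot reach $n^{-4/5}$.

By Theorem 1, a fixed degree reaches $n^{-4/5}$ exactly when $\ell(D,S)\ge3$. If $S=\{-d,d\}$, then $\ell(D,S)$ is the largest odd integer not exceeding $D$. If $S$ consists of $k$ numbers of one sign, then $\ell(D,S)=\max(1,D-k+1)$. Indeed, $k$ consecutive powers interpolate any function on $S$, while by Descartes' rule a nonzero polynomial with at most $k$ terms cannot vanish on $S$. Together with Theorem 3, this gives the following table.

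| Possible jump sizes | Least degree giving MASE $O(n^{-4/5})$ |
|---|---|
| one value, or $\pm d$ | $3$ |
| $k$ values of one sign | $k+2$ |
| $a\le\lvert d\rvert\le b$, with $0<a<b$ | $\dfrac{3\log n}{5\log\{(b+a)/(b-a)\}}+O(1)$ |
| $0<\lvert d\rvert\le b$ | of order $n^{3/10}$ |

## 5. Proofs

By rescaling we take $\sigma=1$. Throughout, $n$ is large. The positive constants $c,C$ may depend on the quantities in (A.2). They may also depend on $D$, except in Lemma 2 and the proof of Theorem 3. We write $\|X\|=(E|X|^2)^{1/2}$ and call $\|f(Y)-m\|^2$ the risk, so that the risk is $n$ times the MASE.

Let $H$ be the largest power of two not exceeding $n^{2s/(2s+1)}$, and put $\nu=n/H\asymp n^{1/(2s+1)}$. Let $\mathcal T$ be the set of integers $t$ with $(t+1)/n\in[\delta,1-\delta]$. It has $N\sim(1-2\delta)n$ elements, and $d\chi_t\in\mathcal F(S)$ for $t\in\mathcal T$ and $d\in S$.

We begin with three preliminary facts.

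*The variance of a polynomial.* Let $g$ be a polynomial and $G(\theta)=Eg(\theta+\epsilon)$. Expansion in Hermite polynomials gives the standard identity
$$\operatorname{Var}g(\theta+\epsilon)=\sum_{k\ge1}|\nabla^kG(\theta)|^2/k!, \tag{5.1}$$
where $\nabla^kG$ is the array of derivatives indexed by ordered $k$-tuples. The map $g\mapsto G$ preserves the terms of highest degree. It is therefore a bijection on the polynomials of any given maximal degree.

*The smooth lower bound.* Every estimator has maximum risk at least $c\nu$. This is the classical hypercube argument; see Tsybakov (2009, Chapter 2). Take a nonzero smooth $\varphi$ supported in $(0,1)$ whose first $s$ derivatives are bounded by $B$. Let
$$r(x)=\sum_{0\le j<\lfloor\nu\rfloor}\pm(H/n)^s\varphi(nx/H-j),$$
with independent uniform signs. The summands have disjoint supports, and their squared norms on the design are of order $H(H/n)^{2s}\asymp1$. Each therefore contributes at least $c$ to the Bayes risk.

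*The error of (2.7).* On the design, $\psi=\sum_kd_k\chi_{\tau_k}$ for integers $\tau_k$. Put $\operatorname{dist}(i)=\min_k|i-\tau_k|$, which is infinite if there is no jump. A window of length $O(H)$ contains at most one jump.

For $M\le CH$ we have $(M/n)^{2s}\le C/M$. Taylor's theorem and the bounds on the weights then give, at each point where these filters are used and for $L,M\le CH$,
$$E(A_LY-A_L\psi-r)^2+E(W_LY-W_L\psi)^2\le C/L,\qquad E(J_MY-J_M\psi)^2\le C/M. \tag{5.2}$$
Since $\sum_LW_L=A_{L_-}-A_{L_+}$, an estimator (2.7) with $L_+\le H$ satisfies
$$\|f(Y)-r-A_{L_-}\psi\|\le C(n/L_+)^{1/2}+\sum_L\|T_L-W_L\psi\|. \tag{5.3}$$
Also, $A_L\psi-\psi$ is bounded and vanishes where $\operatorname{dist}(i)>sL$, so
$$|A_{L_-}\psi-\psi|^2\le CL_-. \tag{5.4}$$
In particular, taking $L_-=L_+\asymp n^{1/2}$ gives a linear estimator with risk $O(n^{1/2})$.

The lower bounds in Theorems 1 and 2 rest on the following lemma.

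**Lemma 1.** *Fix $D\ge1$ and $d\ne0$, and let $\theta_t=d\chi_t$. Uniformly over estimators $f$ of degree $D$,*
$$N^{-1}\sum_{t\in\mathcal T}\|f(\theta_t+\epsilon)-\theta_t\|^2\ge(1-o(1))(Nd^2/4)^{2^{-D}}.$$

**Proof.** Put $L_k=n^{2^{k-D}}$ for $0\le k\le D$, so that $L_{k+j}=L_k^{2^j}$. Put $w_k=\lceil L_k\log n\rceil$ for $0\le k<D$. Fix $x\in\mathcal T$ at distance more than $w_{D-1}$ from both ends of $\mathcal T$. All but $o(N)$ points of $\mathcal T$ qualify.

Let $G(\theta)=Ef_x(\theta+\epsilon)$. By (5.1), coordinate $x$ contributes
$$\rho_x=\sum_{t\in\mathcal T}\Big[\{G(\theta_t)-\theta_t(x)\}^2+\sum_{k=1}^D|\nabla^kG(\theta_t)|^2/k!\Big]$$
to the sum of the risks. It suffices to prove $\rho_x\ge(1-o(1))(Nd^2/4)^{2^{-D}}$, uniformly in $x$ and $f$. We may therefore assume $\rho_x\le CL_0$.

*Step 1: a bound on each derivative.* We claim that
$$|\nabla^kG(\theta_t)|^2\le CL_0/L_k,\qquad t\in\mathcal T,\ 1\le k\le D. \tag{5.5}$$
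For $k=D$ this holds because $\nabla^DG$ is constant and $N\asymp L_D$. Suppose it holds for all orders above $k$. If $u\in\mathcal T$ and $|u-t|\le L_k$, then $|\theta_t-\theta_u|^2\le d^2L_k$. Taylor expansion about $\theta_u$ gives
$$|\nabla^kG(\theta_t)|^2\le C|\nabla^kG(\theta_u)|^2+CL_0\sum_{j=1}^{D-k}L_k^{\,j-2^j}.$$
There are at least $L_k$ such $u$, and $j-2^j\le-1$. Averaging over $u$ proves (5.5).

*Step 2: separating the scales.* Let $I_0=\{i:|i-x|\le w_0\}$, and let $I_k=\{i:w_{k-1}<|i-x|\le w_k\}$ for $1\le k<D$. Put $g_0=G$, and for $1\le k\le D$ define
$$g_k(\theta)=\big(\partial_{i_0}\cdots\partial_{i_{k-1}}G(\theta)\big)_{i_0\in I_0,\dots,i_{k-1}\in I_{k-1}},$$
$$\beta_k=|g_k(\theta_x)|,\qquad V_k=\sum_{t\in\mathcal T}|g_k(\theta_t)|^2.$$
Also put $\beta_0=|d|/2$ and $V_0=\sum_{t\in\mathcal T}\{G(\theta_t)-\theta_t(x)\}^2$. The sets $I_j$ are disjoint. Hence different entries of $g_k$ correspond to different sets of $k$ distinct indices, and each occurs $k!$ times in $\nabla^kG$. It follows that
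$$\rho_x\ge V_0+\dots+V_D,\qquad V_D=N\beta_D^2. \tag{5.6}$$

For $0\le k<D$ and $|t-x|\le w_k$, let
$$u_k(t)=g_k(\theta_x)+\sum_{i\in I_k}\partial_ig_k(\theta_x)\,(\theta_t-\theta_x)(i).$$
Then $u_k(t-1)-u_k(t)=d\,\partial_tg_k(\theta_x)1\{t\in I_k\}$, and so
$$\sum_t|u_k(t-1)-u_k(t)|^2\le d^2\beta_{k+1}^2. \tag{5.7}$$

Compare $u_k(t)$ with the Taylor expansion of $g_k(\theta_t)$ about $\theta_x$. It omits the terms of order two and higher. When $k\ge1$, it also omits the linear terms with $|i-x|\le w_{k-1}$. With $w_{-1}=0$, (5.5) therefore gives
$$\sum_{|t-x|\le w_k}|g_k(\theta_t)-u_k(t)|^2\le CL_0w_k\Big(\frac{w_{k-1}}{L_k^2}+\sum_{j=2}^{D-k}\frac{w_k^j}{L_k^{2^j}}\Big)=o(L_0). \tag{5.8}$$
Here we used $w_{k-1}=O(L_k^{1/2}\log n)$, and $2^j\ge j+2$ for $j\ge2$.

*Step 3: linking consecutive orders.* We show that
$$\beta_k^2\le|d|\,\beta_{k+1}V_k^{1/2}+o(L_0/L_k),\qquad0\le k<D. \tag{5.9}$$
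For $|t-x|\le w_k$, let $e(t)=u_k(t)$ if $k\ge1$, and $e(t)=u_0(t)-\theta_t(x)$ if $k=0$. Write $|e|^2=\sum_t|e(t)|^2$. By (5.8), $|e|\le V_k^{1/2}+o(L_0^{1/2})$.

Within each of the ranges $t\le x-1$ and $t\ge x$, the increments of $e$ are those of $u_k$. In each range, sum the identity
$$|e(t-1)|^2-|e(t)|^2=\langle e(t-1)-e(t),\,e(t-1)+e(t)\rangle$$
between the endpoint nearest $x$ and a point where $|e(t)|$ is smallest. The Cauchy–Schwarz inequality and (5.7) give
$$|e(x-1)|^2+|e(x)|^2\le\frac{|e|^2}{w_k}+2|d|\beta_{k+1}|e|\le2|d|\beta_{k+1}V_k^{1/2}+o(L_0/L_k). \tag{5.10}$$
The last step uses $\beta_{k+1}\le CL_0^{1/2}/L_k$, which follows from (5.5).

If $k\ge1$, then $|e(x)|=\beta_k$ and $|e(x-1)-e(x)|\le|d|\beta_{k+1}$. The left side of (5.10) is then at least
$$2\beta_k^2-2|d|\beta_k\beta_{k+1}=2\beta_k^2-o(L_0/L_k).$$
If $k=0$, then $e(x)-e(x-1)=d\{1-\partial_xG(\theta_x)\}$, and $|\partial_xG(\theta_x)|\le\beta_1=o(1)$. The left side is then at least $d^2/2-o(1)=2\beta_0^2-o(1)$. This proves (5.9).

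*Step 4: the recursion.* Define
$$N_D=N,\qquad N_k=2N_{k+1}^{1/2}/|d|\quad(0\le k<D). \tag{5.11}$$
Then $d^2N_k/4=(d^2N/4)^{2^{k-D}}$, so $N_k\asymp L_k$. By (5.9),
$$V_k+N_{k+1}\beta_{k+1}^2\ge2(N_{k+1}V_k)^{1/2}\beta_{k+1}=N_k|d|\beta_{k+1}V_k^{1/2}\ge N_k\beta_k^2-o(L_0).$$
Summing over $k<D$ and using (5.6) gives $\rho_x\ge d^2N_0/4-o(L_0)$, as required. $\square$

**Proof of Theorem 1.** Write $\ell=\ell(D,S)$.

*Lower bound.* The vector $(1,0,\dots,0)$ lies in the span of the vectors $(d,d^{\ell+1},\dots,d^D)$, $d\in S$. This is clear if $\ell=D$. If it failed for $\ell<D$, some vector with first coordinate one would be orthogonal to all of them, contrary to the maximality of $\ell$. So there are finitely many $d_j\in S$ and real numbers $\pi_j$ such that
$$\sum_j\pi_jd_j=1,\qquad\sum_j\pi_jd_j^k=0\quad(\ell<k\le D).$$

Let $f$ have degree $D$ and maximum risk $\rho$, and let $F(\theta)=Ef(\theta+\epsilon)$. The map $\tilde F(\theta)=\sum_j\pi_jF(d_j\theta)$ has degree at most $\ell$. It is therefore the mean of an estimator $\tilde f$ of degree $\ell$. Moreover,
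$$\tilde F(\chi_t)-\chi_t=\sum_j\pi_j\{F(d_j\chi_t)-d_j\chi_t\},\qquad\nabla^k\tilde F(\chi_t)=\sum_j\pi_jd_j^k\nabla^kF(d_j\chi_t).$$
By (5.1), the risk of $\tilde f$ at each $\chi_t$, $t\in\mathcal T$, is at most $C\rho$. Lemma 1, with degree $\ell$ and $d=1$, gives $\rho\ge cn^{2^{-\ell}}$. We already know that $\rho\ge c\nu$.

*Upper bound.* Now put $L_k=n^{2^{k-\ell}}$ for $0\le k\le\ell$. In (2.7), take $L_+=H$, $L_-\asymp L_0$ and
$$T_L=W_LY\sum_{j=\ell}^Dc_j\prod_{k=1}^{j-1}J_{M_k}Y,\qquad M_k=\kappa^k\lceil\max(L,L_{\min(k,\ell-1)})\rceil, \tag{5.12}$$
with $c_j$ as in (3.1). This estimator has degree $D$. We have $M_1\ge2sL$, $M_{k+1}\ge\kappa M_k$ and $M_k\le CH$. At each point, the statistics $W_LY,J_{M_1}Y,\dots,J_{M_{D-1}}Y$ thus use disjoint sets of observations and are independent.

Suppose that $i$ is within $2sL$ of a jump of size $d$. By (2.6), $J_{M_k}\psi(i)=d$ for all $k$. Since $\sum_jc_jd^{j-1}=1$, independence and (5.2) give $E\{T_L(i)-W_L\psi(i)\}^2\le C/L$. There are $O(L)$ such points.

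At all other points $W_L\psi(i)=0$. The factors with $k\ge\ell$ have bounded second moments, so
$$ET_L(i)^2\le\frac CL\prod_{k=1}^{\ell-1}\big[1\{\operatorname{dist}(i)\le\kappa M_k\}+M_k^{-1}\big].$$
Classify these points by the least $k\in\{1,\dots,\ell-1\}$ with $\operatorname{dist}(i)\le\kappa M_k$, taking $k=\ell$ if there is none. Class $k$ has at most $C(L+L_k)$ points. On it the product is at most $C/(L_1\cdots L_{k-1})=CL_1/L_k$. Since $L_1=L_0^2$, we obtain
$$\|T_L-W_L\psi\|^2\le C(1+L_0^2/L).$$
By (5.3),
$$\|f(Y)-r-A_{L_-}\psi\|\le C\big(\nu^{1/2}+\log n+L_0L_-^{-1/2}\big). \tag{5.13}$$
With (5.4), the risk is $O(\nu+L_0)$. $\square$

**Proof of Theorem 2.** The lower bound is Lemma 1.

For the upper bound, note that $\ell=D$, and that $2^D\le2s$ implies $\nu=o(L_0)$. Let $f$ be the estimator defined by (5.12), but now with $L_-\asymp L_0\log n$. The derivation of (5.13) is unchanged, and it gives
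$$\|f(Y)-r-A_{L_-}\psi\|^2=o(L_0). \tag{5.14}$$
We add one term of degree $D$ to estimate $\psi-A_{L_-}\psi$.

With $N_k$ from (5.11), put, for $0\le k<D$,
$$\lambda_k=N_k/2,\qquad\eta_k=(d^2\lambda_k)^{-1},\qquad v_k=\lceil L_k\log^2n\rceil.$$
Then
$$N_k=\lambda_k+\eta_kN_{k+1}. \tag{5.15}$$

Suppose first that $\psi=d\chi_\tau$. Let $K$ be the moving average with weights proportional to $e^{-|u|/\lambda_0}$ on $|u|\le v_0$. Summing geometric series shows that its squared weights have sum $(1+o(1))/(4\lambda_0)$, and that
$$|K\psi-\psi|^2=(1+o(1))\,d^2\lambda_0/4. \tag{5.16}$$
Here $\psi$ is continued as a constant beyond each end of the design, and $K\psi-\psi$ vanishes for $|i-\tau|>v_0$.

Let $W=K-A_{L_-}$. Its weights are supported on $|u|\le v_0$, sum to zero and have bounded absolute sum. Hence $|Wr(i)|\le Cv_0/n=o(\lambda_0^{-1/2})$. The squared weights of $A_{L_-}$ have sum $o(1/\lambda_0)$. Thus
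$$E\{WY(i)-W\psi(i)\}^2=(1+o(1))/(4\lambda_0). \tag{5.17}$$

For $1\le k<D$, define
$$\Psi_k(u)=\exp\{-(|u|-v_{k-1}-1)_+/\lambda_k\}\,1\{|u|<v_k\},$$
$$\Phi_kY(i)=d^{-1}\sum_u\Psi_k(u)(Y_{i+u+1}-Y_{i+u}).$$
The weights of $\Phi_k$ are supported on $v_{k-1}<|u|\le v_k$. Since $v_{k-1}=o(\lambda_k)$ and $v_k/\lambda_k\asymp\log^2n$,
$$\sum_u\Psi_k(u)^2\sim\lambda_k,\qquad\sum_u\{\Psi_k(u)-\Psi_k(u-1)\}^2\sim1/\lambda_k.$$
So $\Phi_kY(i)$ has variance $(1+o(1))\eta_k$. Also $\Phi_k\psi(i)=\Psi_k(\tau-i)$ and $|\Phi_kr(i)|\le C\lambda_k/n=o(\eta_k^{1/2})$. Uniformly in $i$ and $m$, it follows that
$$E\{\Phi_kY(i)\}^2\le(1+o(1))\{\Psi_k(\tau-i)^2+\eta_k\}. \tag{5.18}$$

Let $T_*=WY\prod_{k=1}^{D-1}\Phi_kY$ at the $(1+o(1))N$ points within $v_0+2$ of $[\delta n,(1-\delta)n]$, and let $T_*=0$ elsewhere. Its factors are independent. The error of the final estimator is
$$f(Y)+T_*-m=\{f(Y)-r-A_{L_-}\psi\}+(K\psi-\psi)+(T_*-W\psi).$$

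If $|i-\tau|\le v_0$, every $\Psi_k(\tau-i)$ equals one, and $E\{T_*(i)-W\psi(i)\}^2\le C/L_0$. These points contribute $O(\log^2n)=o(L_0)$ to $\|T_*-W\psi\|^2$.

At the other points $W\psi(i)=0$. Multiply the bounds (5.18), expand the product, and group its terms by the least $k$ for which $\Psi_k^2$ is a factor. Summing over $i$ and using (5.17) gives
$$\sum_{|i-\tau|>v_0}ET_*(i)^2\le\frac{1+o(1)}{4\lambda_0}\Big(\sum_{k=1}^{D-1}\eta_1\cdots\eta_{k-1}\lambda_k+\eta_1\cdots\eta_{D-1}N\Big).$$
By (5.15), the expression in parentheses equals $N_1$.

This part of the error and $K\psi-\psi$ have disjoint supports. By (5.14) and (5.16), the risk is therefore at most
$$(1+o(1))\Big(\frac{d^2\lambda_0}{4}+\frac{N_1}{4\lambda_0}\Big)=(1+o(1))\frac{d^2N_0}{4}=(1+o(1))(Nd^2/4)^{2^{-D}}.$$
If there is no jump, the same calculation applies with $K\psi-\psi$ and the terms $\Psi_k(\tau-i)$ replaced by zero. Restoring $\sigma$ gives (3.3). $\square$

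For Theorem 3 we use three classical inequalities of Bernstein and Markov; see DeVore and Lorentz (1993, Chapter 4). If a real polynomial $p$ has degree at most $j$ and $|p|\le1$ on $[-1,1]$, then
$$|p'(0)|\le j,\qquad|p(z)|\le|z+\sqrt{z^2-1}|^{\,j}\ \ (z\in\mathbb C),\qquad\max_{[-1,1]}|p'|\le j^2. \tag{5.19}$$
The branch is the one for which $|z+\sqrt{z^2-1}|\ge1$. The logarithm of this modulus vanishes on $[-1,1]$, is Lipschitz near $[-1/2,1/2]$, and grows logarithmically. This gives the first bound below. The second follows by iterating Markov's inequality in a Taylor expansion. For real $\mu$ and complex $z$,
$$|p(\mu+z)|\le e^{Cj|z|}\ \ (|\mu|\le\tfrac12),\qquad|p(\mu+z)|\le e^{j^2|z|}\ \ (|\mu|\le1). \tag{5.20}$$
The construction of estimators by polynomial approximation is familiar from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny (1999)).

**Lemma 2.** *Let $S\subset[-b,b]$ and $L<H$, and fix an integer $k\ge1$. Let $P$ be a real polynomial vanishing to order at least $k$ at zero. Suppose that $\Gamma\ge1$, $\alpha>0$, $1\le\Delta\le L^{1/2}$, and*
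$$|P(\mu+z)|\le\Gamma e^{\Delta|z|},\qquad|(d+z)\{1-P(d+z)\}|\le\alpha e^{\Delta|z|}$$
*for all $\mu\in[-b,b]$, $d\in S$ and $z\in\mathbb C$. Then $T_L=W_LY\cdot P(J_{2sL}Y)$ satisfies*
$$\|T_L-W_L\psi\|\le C\big\{\Gamma+\alpha L^{1/2}+\Gamma(n/L)^{1/2}(\Delta^2/L)^{k/2}\big\}, \tag{5.21}$$
*where $C$ depends only on $k$, $b$ and the quantities in (A.2).*

**Proof.** Fix a point $i$ and let $\xi=J_{2sL}Y(i)-J_{2sL}\psi(i)$. This variable is normal and independent of $W_LY(i)$. By (5.2) and $\Delta^2\le L$, we have $E(|\xi|^je^{2\Delta|\xi|})\le C_jL^{-j/2}$ for each $j\ge0$.

Within $2sL$ of a jump $d\chi_\tau$,
$$T_L-W_L\psi=(W_LY-W_L\psi)P(d+\xi)-W_L\chi_\tau\cdot d\{1-P(d+\xi)\}.$$
Writing $d=(d+\xi)-\xi$ in the last term shows that the second moment is at most $C(\Gamma^2/L+\alpha^2)$.

If $2sL<\operatorname{dist}(i)\le2\kappa sL$, then $W_L\psi(i)=0$, and $|J_{2sL}\psi(i)|\le b$ by (2.6). The second moment is then at most $C\Gamma^2/L$. These two cases cover $O(L)$ points.

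At the remaining points $W_L\psi(i)=J_{2sL}\psi(i)=0$. We have $|P(z)|\le e\Gamma(\Delta|z|)^ke^{\Delta|z|}$, by Schwarz's lemma for $|z|\le1/\Delta$ and by hypothesis otherwise. The second moment there is thus at most $C\Gamma^2L^{-1}(\Delta^2/L)^k$. Summing over $i$ proves (5.21). $\square$

**Proof of Theorem 3.** In case (a), put $\Lambda=D$. In case (b), put $\Lambda=\zeta^D$, where $\zeta=\{(b+a)/(b-a)\}^{1/2}$. We must show that the minimax risk is of order $\nu+n^{1/2}/\Lambda$.

*Lower bounds.* Every real polynomial $p$ of degree at most $D$ satisfies
$$|p'(0)|\le C\Lambda\sup_S|p|. \tag{5.22}$$
In case (a) this is the first inequality in (5.19). In case (b), write the odd part of $p$ as $y\,p_1(y^2)$. Then $\deg p_1\le D/2$, $p_1(0)=p'(0)$, and $|p_1|\le a^{-1}\sup_S|p|$ on $[a^2,b^2]$. Map this interval onto $[-1,1]$ so that zero goes to $z_0=(b^2+a^2)/(b^2-a^2)$. Since $z_0+\sqrt{z_0^2-1}=\zeta^2$, the second inequality in (5.19) gives (5.22).

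Let $f$ have degree $D$, mean $F$ and maximum risk $\rho$. We know that $\rho\ge c\nu\ge1$. Let $X=\nabla F(0)$, an $n\times n$ matrix. By (5.1) at $m=0$, the sum of its squared entries is at most $\rho$. Applying (5.22) to $d\mapsto\langle e,F(d\chi_t)-d\chi_t\rangle$ for unit vectors $e$ gives
$$|X\chi_t-\chi_t|\le C\Lambda\rho^{1/2},\qquad t\in\mathcal T.$$

Let $L=\lceil C_1\Lambda^2\rho\rceil$ with $C_1$ large. If $t$ and $t+L$ belong to $\mathcal T$, the unit vector $v=L^{-1/2}(\chi_t-\chi_{t+L})$ satisfies $|Xv-v|\le1/2$, and so $|Xv|\ge1/2$. If $L\le N/2$, there are at least $cn/L$ such vectors with disjoint supports, whence $\rho\ge cn/L$. If $L>N/2$, the same inequality follows from $\rho\ge1$. In either case $\Lambda^2\rho^2\ge cn$.

*Upper bounds.* Put $k=4s+2$, and now let
$$\rho=\nu+4kn^{1/2}/\Lambda.$$
We construct an estimator of degree $D$ with risk $O(\rho)$. If $\rho\ge n^{1/2}/4$, the linear estimator following (5.4) suffices.

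Otherwise let $L_-$ and $L_+$ be the largest powers of two not exceeding $\rho$ and $n/\rho$, respectively. Then $L_+\le H$. By (5.3) and (5.4), it is enough to choose at each scale a polynomial $P$ of degree less than $D$ so that the bounds (5.21) have sum $O(\rho^{1/2})$.

In both cases we shall have
$$\Delta^2/L\le C\nu^{-1/2}. \tag{5.23}$$
Since $\nu^{k/4}\asymp n^{1/2}$, the last term in (5.21) is then $O(\Gamma)$ whenever $P$ vanishes to order $k$.

*Case (a).* Let $\eta=1/(8s+4)$ and $y_L=(L/\rho)^{1/2}(L_+/L)^\eta$. Then $2^{-1/2}\le y_L\le n^{1/2}/\rho$. Let $j$ be the least odd integer with $j\ge y_L$, so that $j\le4y_L$. Define
$$Q(y)=\frac{\sin(j\arcsin u)}{ju},\quad u=\frac y{2b},\qquad P=(1-Q)^k.$$
Here $Q$ is a polynomial of degree $j-1$ with $Q(0)=1$. On $[-2b,2b]$ it satisfies $|Q|\le1$ and $|yQ(y)|\le2b/j$. Hence $P$ vanishes to order $k$ at zero, and on this interval $|P|\le C$ and $|y\{1-P(y)\}|\le C/j$. Also
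$$\deg P<kj\le4kn^{1/2}/\rho\le D.$$

By the first bound in (5.20), the growth conditions of Lemma 2 hold with $\Gamma=C$, $\alpha=C/j$ and $\Delta=Cj$. Since $j^2/L\le Cn^{2\eta}/\rho$ and $n^{2\eta}\asymp\nu^{1/2}$, (5.23) holds. The bounds (5.21) have sum at most
$$C\log n+C\rho^{1/2}\sum_L(L/L_+)^\eta\le C\rho^{1/2}.$$

*Case (b).* The minimax risk is nonincreasing in $D$, and $\rho\asymp\nu$ once $\zeta^D\ge n$. So we may assume $D\le C\log n$. We may also assume $D\ge2k+2$, because the linear estimator covers bounded $D$.

Put $j=\lfloor D/2\rfloor-k$. With $\mathrm{Ch}_j$ the Chebyshev polynomial of degree $j$, let
$$Q(y)=\frac{\mathrm{Ch}_j\{(a^2+b^2-2y^2)/(b^2-a^2)\}}{\mathrm{Ch}_j(z_0)}=\prod_{i=1}^j(1-y^2/z_i),$$
where $z_1,\dots,z_j\in[a^2,b^2]$. Then $|Q|\le1$ on $[-b,b]$, and $|Q|\le2\zeta^{-2j}\le C/\Lambda$ on $S$.

We apply the second bound in (5.20) on the intervals $[-b,b]$, $[a,b]$ and $[-b,-a]$. This allows $\Delta=CD^2$ for each polynomial below. Since $D\le C\log n$ and $L\ge\nu/2$, (5.23) holds. We also note that $L_+^{1/2}/\Lambda\le\rho^{1/2}$.

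For $L\ge L_+\nu^{-1/4}$, take $P=1-Q$. Lemma 2 applies with a zero of order two, $\Gamma=2$ and $\alpha=C/\Lambda$. At these scales $n/L\le2\rho\nu^{1/4}$. Their total contribution is at most
$$C\big\{\log n+L_+^{1/2}/\Lambda+\rho^{1/2}\nu^{-3/8}\log n\big\}\le C\rho^{1/2}.$$

For $L<L_+\nu^{-1/4}$, take $P=1-Q\tilde Q$, where $\tilde Q$ is the Taylor polynomial of $1/Q$ at zero of degree $k-1$. Then $\deg P<D$, and $P$ vanishes to order $k$ at zero. By the product formula, the coefficient of $y^{2l}$ in $1/Q$ lies between zero and $(j/a^2)^l$. So $|\tilde Q|\le CD^k$ on $[-b,b]$. Lemma 2 applies with $\Gamma=CD^k$ and $\alpha=CD^k/\Lambda$. These scales contribute at most
$$CD^k\big\{\log n+\nu^{-1/8}L_+^{1/2}/\Lambda\big\}=o(\rho^{1/2}).$$
This completes the proof. $\square$
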